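# THE PRICE OF HIDDEN INPUTS: MINIMAX REGRET OF CROSS-ACTION SHARING IN RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When many actions draw their environmental inputs from a few common laws, experience with one action can inform another. With an unknown response kernel, existing guarantees for this kind of sharing require either the groups or a record of the inputs. We determine what remains when the learner has neither. Consider episodic Markov decision processes with $A$ actions, $Z\le A$ nominal states, and $m$ unknown groups. Suppose the horizon is fixed and policies can change state probabilities by at most a fixed factor. We prove that the minimax regret over $K$ episodes is
$$\sqrt{AK\min\{m\sqrt Z,\,Z\}}$$
up to logarithms and a factor $m^{o(1)}$. No separation or incoherence is assumed, and the bound does not depend on the numbers of states or input categories. For two groups, binary inputs, and $Z=A=n$, the rate is $n^{3/4}\sqrt K$. It lies strictly between the rate $\sqrt{nK}$ available with recorded inputs and the rate $n\sqrt K$ obtained without sharing. The upper bound rests on a container theorem: the large errors of any estimate of a low-rank matrix lie in one of a few small sets that can be listed in advance. The lower bound uses Ruzsa–Szemerédi graphs. Essentially all of the gain disappears if policies can steer the state freely, or if initial states are chosen adaptively.

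## 1 INTRODUCTION

A reinforcement learning (RL) agent saves episodes whenever the outcome of one action says something about another. Anonymous (2026) isolates one source of such transfer. An action $a$ determines a known nominal state $z$ and draws a random input $c$. An unknown response kernel then turns $(z,c)$ into the next state. Actions in the same group have the same input law. The guarantees in that work use either recorded inputs or a known partition into groups.

An admission queue shows why both may be unavailable. Several ingress routes may carry statistically identical traffic, while the operator records only the backlog after admission. Two routes can then be told apart only through their effect at some backlog, and the learner does not know which backlog will reveal the difference. Anonymous (2026, Appendix B.2.1) shows that discarding inputs loses information, but does not obtain a regret separation. Is unknown sharing worth anything once inputs are hidden?

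Existing methods give no gain. Every Bellman prediction is a low-rank $Z\times A$ matrix, and a state offers a *menu* of $A$ of its entries. Learning entries separately costs $\sqrt{ZAK}$. Even for contextual bandits, reductions to regression cost about $\sqrt{A(Z+A)K}$, which is no better (Foster & Rakhlin, 2020; Simchi-Levi & Xu, 2022). Sharper results for low-rank contextual bandits assume that each menu is a complete row (Lee et al., 2023; Jedra et al., 2024). That assumption fails as soon as the action affects the nominal state. Appendix A gives a fuller comparison.

Our focus is **sharing with hidden inputs** under an arbitrary nominal-state map.

First, *error containers* describe where a fitted model can be wrong. Proposition 1 constructs a short list of small sets, one of which holds every large error of the fit. A few sampled errors therefore rule out errors on most unsampled entries.

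Second, *auditing* turns this fact into a regret bound. The learner measures a random set of entries, finds a container consistent with the errors it sees, and recurses inside that container. Theorem 2 gives regret $\widetilde O(Z^{1/4}\sqrt{mAK})$ for $Z\le mA$ at fixed horizon and bounded steering. The same exponents in $Z,A,K$ hold for arbitrary input laws on a bounded hidden alphabet.

Third, we identify the information limits. Theorem 5 matches the upper bound for $Z\le A$, including its dependence on $m$ up to $m^{o(1)}$. It also shows that a restriction on steering is necessary. Theorem 7 shows that adaptively chosen initial states remove the gain, even with two groups.

## 2 PROBLEM FORMULATION

Consider a finite episodic Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, horizon $H\ge2$, fixed initial state $s_1$, and known rewards $R_h(s,a)\in[0,1]$. Write $S=|\mathcal S|$ and $A=|\mathcal A|$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms.

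### 2.1 Hidden-input structure and unknown sharing

A known map $\phi_h:\mathcal S\times\mathcal A\to\mathcal Z$ gives the nominal state, with $Z=|\mathcal Z|$. After action $a$ in state $s$, the environment draws
$$c\sim\mu_{h,a}\in\Delta([C]),\qquad s'\sim P_h(\cdot\mid\phi_h(s,a),c).$$
Both $\mu$ and $P$ are unknown. These are the dynamics of Anonymous (2026), but **the learner sees only $s'$**.

At each stage, the laws $\mu_{h,a}$ take at most $m$ distinct values and span a space of dimension at most $r$. The learner knows the bounds $m$ and $r$, but not the groups or the span. The choices $m=A$ and $r=C$ are always valid.

### 2.2 Bellman prediction and performance

Call $e=(z,a)\in\mathcal I=\mathcal Z\times\mathcal A$ an *entry*, and put $N=ZA$. A continuation $V:\mathcal S\to[0,1]$ defines the *prediction matrix*
$$M(z,a)=\sum_c\mu_{h,a}(c)\sum_{s'}P_h(s'\mid z,c)V(s').\tag{1}$$
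The gap of a policy is $G(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. The regret $\mathrm{Reg}(K)$ is the sum of the gaps of the $K$ executed policies.

Let $\omega_h^\pi(s)$ be the probability of state $s$ at stage $h$. The model has *steering ratio* at most $\lambda$ if
$$\omega_h^\pi(s)\le\lambda\,\omega_h^{\pi'}(s)\qquad\text{for all }h<H,\ s,\ \pi,\ \pi'.\tag{2}$$
The learner knows $\lambda$. Contextual bandits with independent contexts have $\lambda=1$. Condition (2) also holds whenever all response rows at a stage are within a factor $\lambda$ of each other. Individual state probabilities may be arbitrarily small.

## 3 WARM-UP: REPRESENTATIONS AND ERROR CONTAINERS

The matrix (1) has at most $m$ distinct columns and rank at most $r$. Its $l$th entrywise power also has at most $m$ distinct columns. By the multinomial theorem, that power has rank at most $(l+1)^{r-1}$. Define
$$j=\lceil\log_2N\rceil+2,\qquad \rho=\min\{m,(j+1)^{r-1},Z,A\}.\tag{3}$$
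Every prediction matrix belongs to the class $\mathcal F_\rho$ of matrices in $[0,1]^{\mathcal I}$ whose first $j$ entrywise powers have rank at most $\rho$. The upper bound uses no other property of the inputs.

Table 1 compares the information settings.

**Table 1:** Regret for $Z=A=n$, $m=C=2$, and fixed $H$.

| Setting | Regret | Source |
|---|---|---|
| Known groups or recorded inputs | $\widetilde O(\sqrt{nK})$ | Anonymous (2026) |
| Hidden inputs, entries learned separately | $\widetilde O(n\sqrt K)$ | Anonymous (2026) |
| Hidden inputs, fixed $\lambda\ge2$ | $\widetilde\Theta(n^{3/4}\sqrt K)$ | Theorems 2 and 5 |
| Hidden inputs, $\lambda=n$ | $\widetilde\Theta(n\sqrt K)$ | Theorem 5 |
| Hidden inputs, adaptive initial states | $n^{1-o(1)}\sqrt K$ | Theorem 7 |

Least squares controls the average error on a menu, whereas a decision depends on the largest error. The next result restricts where large errors can occur. Put
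$$\eta=1+1/j,\qquad d=(j+1)\rho,\qquad \Gamma_t=8(1+dZ/t)(1+dA/t).$$

**Proposition 1 (Error containers).** *Fix $\widehat M\in[0,1]^{\mathcal I}$, positive weights $w$ on a set $B\subseteq\mathcal I$, integers $t\ge1$ and $i\ge0$, and $x>0$. These data and $\rho$ determine a family $\mathfrak C(B,i,t,x)$ of at most $(N+1)^{t(i+1)}$ subsets of $B$, each of weight at most $8(i+1)\Gamma_tx$, with the following property. If $M\in\mathcal F_\rho$ and the error $g=M-\widehat M$ satisfies*
$$\sum_{e\in B}w(e)\min\{1,(\eta^ig_e)^{2j}\}\le x,$$
*then some member of the family contains $\{e\in B:|g_e|\ge\eta^{-i}\}$.*

This explains the exponent. Take $Z=A=n$ and bounded $\rho$, and ignore logarithms. Let $w(e)$ be the probability that $e$ is offered. Suppose menus have $k$ entries, about one of which is badly predicted, so that $x\approx1$. Containers have weight about $(n/t)^2$. This is below the total weight $k$ once $t$ exceeds $n/\sqrt k$. Selecting a container takes about $t$ sampled errors, and finding each takes about $k$ measurements. The cost is therefore $n\sqrt k$ measurements.

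*Proof sketch.* The $t$th tensor powers of $g^j$ span a space of dimension at most $\Gamma_t^t$. Its reproducing kernel is large on every $t$-tuple of errors. Conditioning the kernel on one coordinate at a time yields a prefix whose conditional weight is large on every error. Appendix B gives the complete proof. □

## 4 ALGORITHM DESIGN

The learner repeatedly solves a *menu problem*. Contexts $x$ arrive independently from an unknown law. Each has a known menu $E(x)\subseteq\mathcal I$ of size at most $\bar k\le N$. The learner either passes or plays some $e\in E(x)$. A play returns an independent outcome in $[0,1]$ whose law depends only on $e$ and has mean $M(e)$, where $M\in\mathcal F_\rho$.

For a budget of $T$ rounds and confidence $\delta$, fix an integer $L\ge c_0\log(2NT/\delta)$, where $c_0$ is a large absolute constant. Put
$$D=\rho\sqrt{\bar kN}+\sqrt{\rho N(Z+A)}.\tag{4}$$

### 4.1 Auditing and menu reduction

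Suppose menus are nonempty and have size at most $k\le\bar k$. For an integer $n\le T$, define
$$\sigma^2=\frac{L^{16}D}{n},\qquad \Psi_0=\frac{L^2k\rho(Z+A)}{n},\qquad \psi(y)=y^2\min\{1,(y/\sigma)^{2j-2}\}.$$
The function $\psi$ is the squared error above the target accuracy $\sigma$ and is negligible below $\sigma/2$.

**Algorithm 1: Reduce$(k,n)$**

1. Play uniformly from the menu for $n$ rounds. Let $\widehat M$ be the least-squares fit over a smallest sup-norm $1/n$-net of $\mathcal F_\rho$ in $[0,1]^{\mathcal I}$. Let $\hat w(e)$ be the fraction of these menus containing $e$.
2. If $\sigma^2\ge\min\{1,\Psi_0\}$, return $\widehat M$ and $U=\emptyset$. Otherwise set $B=\{e:\hat w(e)\ge k/(32N)\}$ and $\Psi=\Psi_0$.
3. While $\Psi>\sigma^2$, do the following. Call a scale $u=\eta^{-i}$, $i\ge0$, *active* if $\psi(u)/u^2>\Psi/(4\Psi_0)$. Audit each active scale on fresh rounds. Then delete all returned containers from $B$ and halve $\Psi$.
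4. Return $\widehat M$ and the unresolved set $U=\mathcal I\setminus B$.

An *audit* at scale $u=\eta^{-i}$ uses
$$W=\frac{\Psi}{\psi(u)},\qquad b=\Big\lceil\frac{L^3}{u^2}\Big\rceil,\qquad t=\Big\lfloor\frac{Wnu^2}{kL^9}\Big\rfloor.\tag{5}$$
Call $e\in B$ *heavy* if $\hat w(e)\ge b/n$, and *light* otherwise. The audit has four steps.

- **Select** each heavy entry independently with probability $p(e)=\min\{1,n\hat w(e)/(kb)\}$.
- **Measure** for $16nL$ rounds. Play each selected entry of the current menu with probability $\theta(e)/L$, where $\theta(e)=b/(n\hat w(e))$, and pass with the remaining probability. If these probabilities sum to more than one, pass.
- **Flag** a selected entry if it has at least $b$ outcomes and the mean of the first $b$ differs from $\widehat M(e)$ by at least $(u/\eta+u/\eta^2)/2$.
- **Contain.** Return a member of $\mathfrak C(B,i+2,t,64W)$, formed with weights $\hat w$, that contains every flagged entry. Return $\emptyset$ if there is none.

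The procedure **Estimate$(T)$** applies this reduction in $\lceil\log_2(NT)\rceil$ sweeps. A sweep divides contexts into strata whose current menu sizes lie in $(k/2,k]$, for $k=\bar k,\bar k/2,\ldots$ with $k\ge1$. Each stratum receives two blocks of $T'=\lfloor T/(2L^2)\rfloor$ rounds.

Let $n_1$ count arrivals from the stratum in the first block. If $n_1<L^6$, take $\widehat M=0$ and $U=\emptyset$. Otherwise run Reduce$(k,\lfloor n_1/(8L^5)\rfloor)$ on the stratum's arrivals in the second block, using the same default if they run out. For contexts in the stratum, assign the prediction $\widehat M(x,e)=\widehat M(e)$ to current menu entries outside $U$, and remove them from the menu. Entries left after the last sweep receive prediction zero. Unused rounds are passes.

### 4.2 Gap-stratified planning

Estimate controls errors on average over contexts and supplies no pointwise confidence intervals. The planner therefore retains every action and allots fewer episodes to actions with larger estimated gaps. Take $\bar k=A$, $L=\lceil2c_0\log(2NHK/\delta)\rceil$, and $\Lambda=64\lambda H^4L^{27}D$.

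**Algorithm 2: Audited value iteration**

Start with $\epsilon=H$ and estimated gaps $\Delta_h\equiv0$. Repeat the following epoch until $K$ episodes have elapsed.

1. Let $\hat\pi$ choose actions with $\Delta_h(s,a)=0$. Give $(h,s,a)$ the *level* equal to the smallest $\tau\in\{\epsilon,2\epsilon,4\epsilon,\ldots,H\}$ with $\Delta_h(s,a)\le\tau$. Set $\widehat Q_H=R_H$, and write $\widehat V_h=\max_a\widehat Q_h$.
2. For $h=H-1,\ldots,1$ and each level $\tau$, run Estimate for $T_\tau=\lceil\Lambda/(\epsilon\tau)\rceil$ episodes. The context is $s_h$. Its menu consists of the entries $(\phi_h(s_h,a),a)$ of level $\tau$, and the outcome is $\widehat V_{h+1}(s_{h+1})/H$. Follow $\hat\pi$ at all other stages and when passing. For pairs of level $\tau$, set
$$\widehat Q_h(s,a)=R_h(s,a)+\min\{H-h,\ H\widehat M(s,(\phi_h(s,a),a))\}.$$
3. Replace every $\Delta_h$ by $\widehat V_h-\widehat Q_h$, and halve $\epsilon$.

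## 5 THEORETICAL GUARANTEES AND PROOF MECHANISMS

### 5.1 Regret with hidden inputs

**Theorem 2 (Regret of hidden-input sharing).** *Under the model of Section 2, for every $K\ge1$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\lesssim L^{15}H^{5/2}\sqrt{\lambda\big(\rho A\sqrt Z+Z\sqrt{\rho A}\big)K}.$$
*In particular, if $Z\le mA$, the regret is $\widetilde O(H^{5/2}Z^{1/4}\sqrt{\lambda mAK})$.*

There is no additive burn-in term and no dependence on $S$. For bounded $m$ or bounded $r$, and fixed $H$ and $\lambda$, the bound improves on $\sqrt{ZAK}$ by $\min\{Z,A\}^{1/4}$ up to logarithms. When $r$ is used in (3), the power of the logarithm grows with $r$.

*Proof sketch.* Lemma 4 bounds the Bellman error within each level. Condition (2) transfers the bound to every policy. The allocation $T_\tau$ makes each policy's total error at most $(G(\pi)+\epsilon)/4$, which halves the additive error in the estimated gaps. See Appendix C.3. □

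### 5.2 Proof mechanisms on random menus

A maximum over an empty menu is taken to be zero.

**Lemma 3 (Menu reduction).** *Reduce$(k,n)$ uses at most $nL^5$ rounds. With probability at least $1-\delta/(2L^2)$,*
$$\mathbb E_x|E(x)\cap U|\le k/4,\qquad \mathbb E_x\max_{e\in E(x)\setminus U}\big(\widehat M(e)-M(e)\big)^2\le4\sigma^2.$$

*Proof sketch.* A container that misses much heavy error weight would miss a flagged entry. Light errors cannot be measured, but there are too few of them to matter. Each iteration therefore halves the bound $\Psi$ on $\sum_B\hat w\psi(g)$ while deleting little weight. See Appendix C.1. □

**Lemma 4 (Simultaneous accuracy on a menu).** *With probability at least $1-\delta$, Estimate$(T)$ satisfies*
$$\mathbb E_x\max_{e\in E(x)}\big(\widehat M(x,e)-M(e)\big)^2\le L^{26}D/T.$$

*Proof sketch.* Each sweep halves the expected menu size. The smaller sample of a rare stratum is offset by its smaller probability. See Appendix C.2. □

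### 5.3 Information limits of hidden sharing

**Theorem 5 (Matching lower bound).** *There are absolute constants $c,c'>0$ with the following property. Take integers $m\ge2$, $2\le\lambda\le Z\le A$, $A\ge200$, and $H\ge4$. Let $D_-=\min\{mA\sqrt{\lambda Z},ZA\}$ and $K\ge D_-$. For every learner, some model with at most $m$ groups, $C\le m$, $S\le Z$, and steering ratio at most $\lambda$ has*
$$\mathbb E\,\mathrm{Reg}(K)\ge cH\exp\big(-c'\sqrt{\log m}\big)\sqrt{D_-K}.$$

At $\lambda=Z$, two groups already force the rate without sharing. Thus condition (2) cannot simply be dropped.

*Proof sketch.* We hide one favorable entry in each of many rectangular tiles. Favorable entries that share a group also make their cross entries favorable. Arranging the tiles along a Ruzsa–Szemerédi graph ensures that no state offers a cross entry, so each tile must be searched separately. See Appendix D. □

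**Corollary 6 (Minimax rates).**

*(a) For fixed $H$ and $\lambda$, in the range of Theorem 5, the minimax expected regret with $m$ unknown groups is $\sqrt{AK\min\{m\sqrt Z,Z\}}$, up to logarithms and a factor $\exp(O(\sqrt{\log m}))$.*

*(b) Consider a bandit whose mean rewards form an $n\times n$ matrix of rank at most a fixed $r\ge2$, with rewards in $[0,1]$. Each round offers an independent, identically distributed menu of at most $k$ entries. For $200\le n\le k\le n^2$ and $K\ge n\sqrt k$, the minimax regret is $\widetilde\Theta(k^{1/4}\sqrt{nK})$.*

By part (a), hidden sharing stops helping at $m=Z^{1/2+o(1)}$ groups, up to logarithms. Known groups continue to help until $m$ is comparable to $A$.

The audits also rely on selected entries being offered again. The next result shows that some such property is essential. Here each episode's regret is measured from its own initial state.

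**Theorem 7 (Adaptive initial states).** *For every $\zeta>0$ there is $c_\zeta>0$ such that the following holds for all sufficiently large $n$ and all $K\ge n^2$. Let $Z=A=n$ and $H=m=C=2$. There is a rule choosing each initial state from past actions under which every learner has expected regret at least $c_\zeta n^{1-\zeta}\sqrt K$ on some model.*

The usual analyses of optimism and online regression remain valid for adaptive initial states. No analysis with that property can give the exponent in Theorem 2.

*Proof sketch.* The environment withdraws an entry before it can be measured accurately. Favorable entries form a recursively randomized induced matching. A second-moment calculation shows that weak measurements of all entries together do not locate any given one. See Appendix E. □

## 6 CONCLUSION

Unknown sharing remains useful when inputs are hidden, provided states arrive randomly and cannot be steered too strongly. With a bounded number of groups and $Z\le A$, it reduces minimax regret by the factor $Z^{1/4}$, up to logarithms.

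The result is statistical: the algorithm enumerates nets and containers and does not run in polynomial time. Its logarithmic factors are large and unoptimized. The bounds do not match in $H$ or $\lambda$, and we do not claim optimality for $Z>A$.

## A BACKGROUND AND EXTENDED RELATED WORK

**Hidden exogenous inputs.** Wan et al. (2024) compare observed and unobserved inputs when the response map is known. Their transition law is linear in the unknown parameter. Here both factors are unknown.

**Low-rank bandits.** For complete-row menus and a bounded number of row types, Lee et al. (2023) obtain regret $\widetilde O(\sqrt{(Z+A)K})$; see also Lu & Zhang (2026). Theorem 5 shows that this additive rate fails for general menus. Jedra et al. (2024) obtain an upper bound with exponent $3/4$ for complete-row menus. Their spectral argument assumes incoherence and bounded condition number.

Jin (2026) proves the rate $k^{1/4}\sqrt{dK}$ for $d$-dimensional linear bandits with $k\le d$ adaptively chosen arms. That work also describes prediction errors by short sequences. Its features are known and its extra factor comes from adaptivity. In our problem the factor appears with independent menus, and adaptivity raises it further.

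**Borrowed ideas.** Describing a set by a short fingerprint and a container is due to Kleitman & Winston (1982), Balogh et al. (2015), and Saxton & Thomason (2015). Dimension counts for products of polynomials appear in Rónyai et al. (2001). Hanneke et al. (2026a) and Pabbaraju (2026) use polynomial methods in list learning, and Hanneke et al. (2026b) repeatedly shrink label lists in realizable bandit classification. Amplification by entrywise powers is used by Alon (2009).

The induction comparing true and estimated gaps follows Agarwal et al. (2014) and Simchi-Levi & Xu (2022). The lower bounds combine bandit change of measure (Auer et al., 2002) with the graphs of Ruzsa & Szemerédi (1978). These graphs also hide matchings in streaming lower bounds (Goel et al., 2012).

## B PROOF OF PROPOSITION 1

**Step 1. Dimension.** For $M\in\mathcal F_\rho$, the binomial theorem gives
$$g(z,a)^j=\sum_{l=0}^j\binom jl\big(-\widehat M(z,a)\big)^{j-l}M(z,a)^l.$$
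Factor each power as $M(z,a)^l=\langle p_{l,z},q_{l,a}\rangle$ in $\mathbb R^\rho$. Then $g(z,a)^j$ is a bilinear form in $p\in\mathbb R^{dZ}$ and $q\in\mathbb R^{dA}$, with coefficients that do not depend on $M$.

Hence $\prod_{l\le t}g(e_l)^j$ has degree $t$ in each of $p$ and $q$. Let $\mathcal V$ be the span of these functions of $(e_1,\ldots,e_t)\in B^t$ as $M$ varies. Counting monomials gives
$$\dim\mathcal V\le\binom{dZ+t-1}{t}\binom{dA+t-1}{t}\le\Gamma_t^t.$$

**Step 2. A basic family.** Fix $y>0$. Let $\Phi_t$ be the sum of the squares of an orthonormal basis of $\mathcal V$ in $L^2(w^{\otimes t})$. Define its marginals by
$$\Phi_l(e_1,\ldots,e_l)=\sum_{e\in B}w(e)\Phi_{l+1}(e_1,\ldots,e_l,e).$$
Then $\Phi_0=\dim\mathcal V$. For a sequence $\mathbf e$ of length $l<t$, set
$$\mathsf C(\mathbf e)=\{e\in B:\Phi_{l+1}(\mathbf e,e)\ge\Phi_l(\mathbf e)/(\Gamma_ty)\}$$
if $\Phi_l(\mathbf e)>0$, and $\mathsf C(\mathbf e)=\emptyset$ otherwise. There are at most $(N+1)^t$ such sets. Each has weight at most $\Gamma_ty$ by Markov's inequality.

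**Step 3. Containment.** Suppose $\sum_Bw(e)(g_e/u)^{2j}\le y$ for some $u>0$. We claim that $F=\{e\in B:|g_e|\ge u\}$ lies in some $\mathsf C(\mathbf e)$.

The function $f=\prod_{l\le t}(g(e_l)/u)^j$ belongs to $\mathcal V$ and has $\|f\|^2\le y^t$. Cauchy–Schwarz gives $f^2\le\Phi_t\|f\|^2$ pointwise. Thus $\Phi_t\ge y^{-t}$ on $F^t$, and $\Phi_l>0$ on $F^l$ when $F$ is nonempty.

If the claim failed, we could successively choose $e_{l+1}\in F\setminus\mathsf C(e_1,\ldots,e_l)$. The result would satisfy
$$\Phi_t(e_1,\ldots,e_t)<\Phi_0/(\Gamma_ty)^t\le y^{-t},$$
which is a contradiction.

**Step 4. Truncation.** Let $\mathfrak C(B,i,t,x)$ consist of all unions $\mathsf C_0\cup\cdots\cup\mathsf C_i$, where $\mathsf C_l$ belongs to the basic family for $y=8x$ on the domain $B\setminus\bigcup_{l'<l}\mathsf C_{l'}$. The size and weight bounds follow from Step 2.

Suppose the earlier sets contain all entries with $|g_e|\ge\eta^{-(l-1)}$. For $l=0$ this is vacuous, since $|g|\le1$. On the remaining domain $\eta^l|g_e|\le\eta$, and $\eta^{2j}\le8$. Therefore
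$$(\eta^lg_e)^{2j}\le8\min\{1,(\eta^ig_e)^{2j}\}.$$
Step 3 with $u=\eta^{-l}$ supplies a set $\mathsf C_l$ containing all remaining entries with $|g_e|\ge\eta^{-l}$. Induction up to $l=i$ completes the proof. □

## C PROOF OF THEOREM 2

Since $k\le\bar k\le N$ and $\rho\le\min\{Z,A\}$, definition (4) gives
$$D\ge k,\qquad D^2\ge\rho^2kN,\qquad D^2\ge\rho N(Z+A),\qquad 2D\ge\rho(Z+A).\tag{6}$$
For large $c_0$, we have $j\le L/8$, and $L$ exceeds any absolute constant needed below.

### C.1 Proof of Lemma 3

The proof uses $O(NL^3)$ events, each failing with conditional probability $\exp(-\Omega(L))$. Their total failure probability is at most $\delta/(2L^2)$. Put $w(e)=\mathbb P(e\in E(x))$ and $g=M-\widehat M$.

**Step 1. The initial fit.** Choose a maximum-volume basis among the columns of a matrix in $\mathcal F_\rho$. By Cramer's rule, every column is a combination of at most $\rho$ basis columns, with coefficients in $[-1,1]$. Rounding both factors to multiples of $1/(2\rho n)$ shows that the net has log-cardinality at most $\rho(Z+A)L$.

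Each excess squared loss is bounded and has variance at most four times its mean. Bernstein's inequality and a union bound over the net therefore give mean squared error $O(\rho(Z+A)L/n)$ under the sampling law. That law gives entry $e$ probability at least $w(e)/k$. Together with Chernoff bounds, this yields
$$\sum_ew(e)g_e^2\le\Psi_0/4,\qquad \hat w\le2w+L/n,\qquad w\le2\hat w+L/n.\tag{7}$$
If the algorithm stops in its second step, then $\mathbb E\max_eg_e^2\le\min\{1,\Psi_0\}\le\sigma^2$, and the lemma holds.

Otherwise $\Psi_0>\sigma^2>\sigma^4$. By (6), this implies $k/N\ge L^{30}/n$. Let $B_0$ be the initial value of $B$. From (7), we have $\hat w/4\le w\le3\hat w$ on $B_0$ and $w\le k/(8N)$ outside it. Hence
$$w(\mathcal I\setminus B_0)\le k/8,\qquad \sum_{B_0}\hat w(e)g_e^2\le\Psi_0.\tag{8}$$

**Step 2. Active scales.** By (6), $\Psi_0/\sigma^2\le2k/L^{14}$, so there are at most $L$ iterations. An active scale satisfies
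$$(u/\sigma)^{2j-2}>1/(4k)\ge2^{-(2j-2)},$$
and thus $u>\sigma/2$. Since $\sigma\ge n^{-1/2}$, its index obeys $i+3\le L^2$. There are consequently at most $L^3$ audits and $n+16nL^4\le nL^5$ rounds.

Activity and $\psi(u)\le u^2$ give
$$\sigma^2/u^2\le W\le4\Psi_0/u^2.\tag{9}$$
In particular $Wnu^2\ge L^{16}k$, so $t\ge Wnu^2/(2kL^9)\ge1$.

We will maintain the invariant
$$\sum_{e\in B}\hat w(e)\psi(g_e)\le\Psi.\tag{10}$$
It holds initially by (8). Assume it holds before an iteration, and consider one audit.

**Step 3. Selected entries are measured.** For a fixed context, the sum of $\theta(e)$ over selected menu entries is a sum of independent variables in $[0,1]$. Its mean is at most one because $p(e)\theta(e)\le1/k$. It exceeds $L$ with probability at most $\exp(2-L)$.

Apply Markov's inequality over the selection. Except with probability $\exp(2-L/2)$, the contexts on which this sum exceeds $L$ have total probability at most $\exp(-L/2)$. This is at most $w(e)/2$ for every heavy entry, since $w(e)\ge1/(4n)$.

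Given the selection, the number of plays of a selected entry is binomial with mean at least
$$16nL\cdot\frac{w(e)}2\cdot\frac{\theta(e)}L\ge2b.$$
By Chernoff's and Hoeffding's inequalities, the entry receives $b$ outcomes whose mean has error less than $u/(8j)$. This is at most half the distance between $u/\eta$ and $u/\eta^2$. Thus every selected entry of
$$F=\{e\in B:|g_e|\ge u/\eta\}$$
is flagged, and every flagged entry has $|g_e|\ge u/\eta^2$.

**Step 4. A consistent container exists.** The function $\psi(y)$ increases with $|y|$, while $\psi(y)/y^{2j}$ does not increase. Therefore $\min\{1,(y/u)^{2j}\}\le\psi(y)/\psi(u)$. By (10) and $\eta^{4j}\le64$,
$$\sum_B\hat w(e)\min\{1,(\eta^{i+2}g_e)^{2j}\}\le64W.$$
Proposition 1 supplies a container holding all flagged entries. The returned container $\mathsf C$ therefore holds every selected entry of $F$.

**Step 5. It misses little error weight.** The family is fixed before selection and has log-cardinality at most $tL^3$. A fixed set of heavy entries with weight $y$ avoids selection with probability at most $\exp(-ny/(kb))$. By a union bound, the heavy entries of $F\setminus\mathsf C$ have weight at most
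$$\frac{kb}{n}(tL^3+L)\le\frac{4W}{L^3}.$$

Every entry of $F$ has $|g_e|\ge u/2$ and $\hat w(e)\ge k/(32N)$. By (8), $|F|\le128N\Psi_0/(ku^2)$. The light entries of $F$ therefore have weight at most
$$\frac{|F|b}{n}\le\frac{256L^5\rho N(Z+A)}{n^2u^4}\le\frac{256\,\sigma^4}{L^{27}u^4}\le\frac W{L^3}.$$
Here we used (6), (9), and $u>\sigma/2$. Altogether, $\hat w(F\setminus\mathsf C)\le5W/L^3$.

**Step 6. The invariant is preserved.** Divide the surviving nonzero errors into bins $|g_e|\in(u/\eta,u]$. An active bin contributes at most $5W\psi(u)/L^3=5\Psi/L^3$ to the sum in (10). All active bins together contribute at most $\Psi/4$.

In an inactive bin, $\psi(g_e)\le g_e^2\Psi/(4\Psi_0)$, because $\psi(y)/y^2$ is nondecreasing in $|y|$. By (8), these bins also contribute at most $\Psi/4$ in total. Thus (10) holds after $\Psi$ is halved.

**Step 7. Little weight is deleted.** The lower bound on $t$ gives
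$$\Gamma_tW\lesssim W+\frac{kL^9d(Z+A)}{nu^2}+\frac{k^2L^{18}d^2N}{Wn^2u^4}.$$
From Step 2, we have $W\le32k/L^{14}$, $nu^2\ge L^{16}D/4$, and $Wn^2u^4\ge L^{32}D^2/4$. Also $d\le L\rho$. By (6), the three terms are $O(k/L^{14})$, $O(k/L^6)$, and $O(k/L^{12})$.

Each container has $\hat w$-weight $O(L^2\Gamma_tW)=O(k/L^4)$. The union of at most $L^3$ containers consequently has $w$-weight at most $k/8$. With (8), this proves $w(U)\le k/4$.

Finally, $y^2\le\sigma^2+\psi(y)$ for every $y$, and $\Psi\le\sigma^2$ at termination. Hence
$$\mathbb E\max_{e\in E(x)\cap B}g_e^2\le\sigma^2+\sum_Bw(e)\psi(g_e)\le4\sigma^2.\qquad\square$$

### C.2 Proof of Lemma 4

Assume $T\ge L^{26}D$, since otherwise the claim is trivial. There are at most $L$ sweeps and at most $L$ strata per sweep, so the budget is respected.

Consider a stratum of probability $p$, conditional on earlier data. Chernoff bounds give the following with failure probability at most $\delta/(2L^2)$. If $n_1<L^6$, then $p\lesssim L^6/T'$. Otherwise $pT'\le3n_1$, and the second block contains at least $n_1/8$ arrivals from the stratum.

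In the first case, the stratum contributes at most $p$ to the expected squared error. In the second, Reduce has enough rounds, and its contexts are independent draws from the stratum's conditional law. By Lemma 3, the entries it resolves contribute at most
$$p\cdot\frac{4L^{16}D}{\lfloor n_1/(8L^5)\rfloor}\lesssim\frac{L^{23}D}{T}.$$

In both cases, the conditional expected menu size falls from more than $k/2$ to at most $k/4$. Each sweep thus halves the expected size. After the last sweep, a menu is nonempty with probability at most $1/T$. Summing over sweeps and strata bounds the error by $O(L^{25}D/T)+1/T$. □

### C.3 From estimation to regret

At most $K$ calls to Estimate are completed, and each has $T_\tau\le K$. Our choice of $L$ permits confidence $\delta/K$ for each call. Work on the event that all completed calls succeed.

Write $\Delta(\pi)=\mathbb E^\pi\sum_h\Delta_h(s_h,a_h)$. We show that at the start of every epoch,
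$$|\Delta(\pi)-G(\pi)|\le G(\pi)/2+\epsilon\qquad\text{for all }\pi.\tag{11}$$
This holds initially because $\Delta=0$ and $\epsilon=H$. Any later epoch follows one of length at least $H^2/\epsilon^2$, so every started epoch has at most $L$ levels.

**Step 1. Bellman errors.** In a completed epoch, define
$$\xi_h(s,a)=\widehat Q_h(s,a)-R_h(s,a)-\mathbb E[\widehat V_{h+1}(s')\mid s,a],$$
with $\xi_H=0$. The continuation $\widehat V_{h+1}$ is fixed before the stage-$h$ calls. Their contexts are independent with law $\omega_h^{\hat\pi}$, and their mean matrix lies in $\mathcal F_\rho$. Clipping at $H-h$ cannot increase the error. Lemma 4 and (2) give, for every $\pi$,
$$\mathbb E_{s\sim\omega_h^\pi}\max_{a\text{ of level }\tau}\xi_h(s,a)^2\le\frac{\lambda H^2L^{26}D}{T_\tau}\le\frac{\epsilon\tau}{64H^2L}.$$

Let $p_{h,\tau}$ be the probability that $\pi$ uses level $\tau$ at stage $h$. By the definition of levels, $\sum_{h,\tau}p_{h,\tau}\tau\le2\Delta(\pi)+H\epsilon$. Two applications of Cauchy–Schwarz, followed by (11), give
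$$\mathbb E^\pi\sum_h|\xi_h|\le\sum_{h,\tau}\sqrt{\frac{p_{h,\tau}\epsilon\tau}{64H^2L}}\le\frac{\sqrt{\epsilon(2\Delta(\pi)+\epsilon)}}8\le\frac{G(\pi)+\epsilon}4.\tag{12}$$

**Step 2. The new gaps.** Let $\Delta'$ denote the updated gaps, and put $v=\widehat V_1(s_1)-V_1^*(s_1)$. Telescoping along a trajectory gives
$$\Delta'(\pi)=G(\pi)+v-\mathbb E^\pi\sum_h\xi_h.$$
For an optimal policy, $\Delta'\ge0$ and (12) imply $v\ge-\epsilon/4$. For the new greedy policy, $\Delta'=0$ and (12) imply $v\le\epsilon/4$. Hence $|\Delta'(\pi)-G(\pi)|\le G(\pi)/4+\epsilon/2$, which proves (11) for the next epoch.

**Step 3. Summation.** A policy executed in a level-$\tau$ call deviates from $\hat\pi$ at only one stage. It has $\Delta(\pi)\le\tau$, so (11) gives $G(\pi)\le4\tau$. An epoch, complete or not, therefore costs at most $8HL\Lambda/\epsilon$. Total regret is at most $16HL\Lambda/\epsilon$, where $\epsilon$ now refers to the last started epoch.

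If that epoch is not the first, its predecessor shows that $K\ge H\Lambda/(8\epsilon^2)$. Thus $\mathrm{Reg}(K)\lesssim L\sqrt{H\Lambda K}$. If it is the first, then $K\le2\Lambda/H$ and $\mathrm{Reg}(K)\le HK\le\sqrt{2H\Lambda K}$. Substituting $\Lambda$ and $D\le2\rho A\sqrt Z+Z\sqrt{\rho A}$ proves Theorem 2. □

## D PROOFS OF THEOREM 5 AND COROLLARY 6

We use Behrend's theorem (1946) in the following form. For every integer $q\ge1$, there is a set $\mathcal B\subseteq\{0,\ldots,\lfloor(q-1)/2\rfloor\}$ with no nontrivial three-term progression and with size $\beta\ge q\exp(-c_1\sqrt{\log q})$, where $c_1$ is absolute. Sums of two elements do not wrap modulo $q$. Therefore
$$\alpha\ne\alpha'\in\mathcal B\quad\Longrightarrow\quad2\alpha'-\alpha\notin\mathcal B\pmod q.\tag{13}$$

**Step 1. Tiles.** Put $\ell=\lambda-1$ and $q=\lfloor\min\{m-1,\sqrt{Z/\ell}\}\rfloor$. Let $t$ be the largest multiple of $q$ not exceeding $\sqrt{Z/\ell}$. Form $t$ row blocks of $t\ell$ nominal states each. Form $t$ column blocks of $A_0=\lfloor A/t\rfloor$ actions each. Since $Z\le A$, we have $A_0\ge\max\{q,A/(2t)\}$.

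Index both kinds of blocks by $(o,x)\in[t/q]\times\mathbb Z_q$. For $\alpha\in\mathcal B$, the product of row block $(o,x)$ and column block $(o,x+\alpha)$ is a *tile* of *color* $x-\alpha$. There are $J=\beta t$ disjoint tiles.

The row block of one tile and the column block of a different tile of the same color never form a tile. For different $o$ this is immediate. For the same $o$, their coordinates differ by $2\alpha'-\alpha$, and (13) applies.

**Step 2. The MDP.** Stage-3 states are pairs $(\alpha,i)\in\mathcal B\times[t\ell]$. At such a state, an action in column block $(o,y)$ maps to row $i$ of block $(o,y-\alpha)$. Actions outside the column blocks map to an arbitrary row. Each tile entry is offered by exactly one state.

For each $\alpha$, divide the $t\ell$ states into $t$ *clusters* of size $\ell$. Stage 1 moves to a uniformly random one of the $J$ clusters. At stage 2, the action names a state in that cluster. The process moves there with probability $1/2$, and otherwise moves uniformly within the cluster. Stage 3 leads to an absorbing good or bad state. The good state pays one at stages $4,\ldots,H$, and all other rewards are zero. Reusing labels across stages requires at most $Z$ states and $Z$ nominal states.

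**Step 3. The prior.** Give each tile an independent uniform row. Within each column block, assign distinct uniformly random columns to its $\beta$ tiles. Each tile $u$ now has an entry $e_u$. Independently switch each tile on with probability $1/2$. Call the entries of the tiles switched on *needles*.

At stage 3, a needle's action deterministically draws its tile's color as the hidden input. All other actions draw a null input, as do all actions at other stages. There are at most $q+1\le m$ groups and categories. The good state has probability $1/2+\varepsilon$ if $z$ is the row of a needle of color $c$, and $1/2$ otherwise. By Step 1, the needles are the only offered entries with an increased probability.

Put $\kappa=\ell A/4\ge50$ and $\varepsilon=\frac1{200}\sqrt{\kappa J/K}$. Since $\kappa J\le D_-\le K$, we have $\varepsilon\le1/4$ and $K\ge J$. The steering ratio is at most $\ell+1$ at stage 3 and at most two afterward.

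**Step 4. The optimal policy.** A cluster offers a needle with probability $1-(1-1/(2t))^t\ge1/3$. Averaged over the prior, the optimal policy therefore plays a needle in at least $K/6$ episodes.

**Step 5. The learner.** Fix a tile $u$ and condition on the variables of all other tiles. Then $e_u$ is uniform over $t\ell(A_0-\beta+1)\ge\kappa$ entries. Write $\mathbb E^+$ and $\mathbb E^-$ for the models with $u$ on and off. The latter does not depend on $e_u$.

Let $n_u$ be the expected number of plays in tile $u$ under $\mathbb E^-$. Since $u$ is off with probability $1/2$, we have $\sum_u\mathbb En_u\le2K$. If $X_u$ counts plays of $e_u$, it follows that
$$\sum_u\mathbb E[\mathbb E^-X_u]\le2K/\kappa.\tag{14}$$

For fixed $e_u$, the observation laws differ only at that entry. The chain rule gives $\mathrm{KL}(\mathbb P^-\|\mathbb P^+)\le4\varepsilon^2\mathbb E^-X_u$. Under either law, $X_u$ is at most a $\mathrm{Bin}(K,1/J)$ cluster count, so its second moment is at most $2(K/J)^2$. Cauchy–Schwarz and the bound of squared Hellinger distance by KL give
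$$\mathbb E^+X_u-\mathbb E^-X_u\le\sqrt{2(\mathbb E^+X_u^2+\mathbb E^-X_u^2)\,\mathrm{KL}}\le\frac{K\varepsilon}J\sqrt{32\,\mathbb E^-X_u}.$$
Sum over tiles and apply Jensen's inequality and (14). The expected number of needle plays is at most
$$\frac{2K}\kappa+8K\varepsilon\sqrt{\frac K{\kappa J}}\le\frac{2K}{25}.$$
The average regret is thus at least $(H-3)\varepsilon K(1/6-2/25)\gtrsim H\sqrt{\kappa JK}$. Finally,
$$\kappa J\ge\beta A\sqrt{\ell Z}/8\gtrsim D_-\exp(-c_1\sqrt{\log m}).$$
This proves Theorem 5. □

**Proof of Corollary 6.** For part (a), Theorem 5 gives the lower bound. Theorem 2 with $\delta=1/K$ gives the upper bound when $m\le\sqrt Z$. Otherwise treat $(z,a)$ as the nominal state and use a constant input. Theorem 31 of Anonymous (2026) then gives regret $\widetilde O(H^{5/2}\sqrt{ZAK})$.

For part (b), view a round as three stages: drawing the menu, choosing an entry, and collecting the outcome. Here $\lambda=1$. Appendix C.3 requires only that each action correspond to a known entry of a matrix in $\mathcal F_\rho$. It therefore applies with $\bar k=k$, where $D\lesssim\rho n\sqrt k$ and $\rho$ is polylogarithmic.

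For the lower bound, use the construction above with $m=2$ and $\ell=\min\{\lfloor k/n\rfloor,n-1\}$. Offer all entries of a cluster as one menu. The matrix has rank at most two, and Steps 4–5 are unchanged. Here $\kappa J$ is at most $n\sqrt k$ and at least a constant multiple of it. □

## E PROOF OF THEOREM 7

**Step 1. A random induced matching.** Choose an even $q$, depending on $\zeta$, for which the set in (13) has $q^{1-\zeta}\le\beta\le q/2$. Let $\ell$ be largest with $\nu=q^\ell<n$. Index $\nu$ rows and $\nu$ actions by $\mathbb Z_q^\ell$, and reserve one further row as a dummy. Call $(x,x+\alpha)$ an *edge* when $\alpha\in\mathcal B^\ell$.

Assign an independent uniform color $\chi(v)\in\mathbb Z_q$ to every word $v$ over $\mathcal B$ of length less than $\ell$. Each $\alpha\in\mathcal B^\ell$ has one needle $(x,y)$, given by
$$x_i=\chi(\alpha_{<i})+\alpha_i,\qquad y_i=\chi(\alpha_{<i})+2\alpha_i.$$
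Its column is uniform. The row of one needle and the column of another do not form an edge, by (13) at the first coordinate where their words differ.

Needle actions draw input one and all others draw zero. The terminal reward is Bernoulli$(1/2+\varepsilon)$ for a needle row with input one, and Bernoulli$(1/2)$ otherwise. Among edges, only needles have increased means.

**Step 2. Initial states.** Give each $\alpha\in\mathcal B^\ell$ a phase of $K_0=\lfloor K/\beta^\ell\rfloor\ge\nu$ episodes. In that phase, action $y$ maps to row $y-\alpha$. Once it has been played $b=\lceil4K_0/\nu\rceil$ times in the phase, it is *withdrawn* and maps to the dummy row. The initial state records $\alpha$ and the withdrawn set, so the nominal-state map is fixed and known.

At most $\nu/4$ actions are withdrawn per phase, and $b\le5K_0/\nu$. Extra actions and leftover episodes use the dummy row. The interaction is a function of independent randomness and a table of $b$ outcomes for each edge.

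**Step 3. Second moments.** Let $\mathbb P_0$ be the law of the table when all means are $1/2$. Put $\varepsilon^2=1/(200\ell\beta b)$. Under $\mathbb P_0$, the likelihood ratio for raising one edge has variance
$$v_0=(1+4\varepsilon^2)^b-1\le\frac1{25\ell\beta}.$$

Arrange edges as the leaves of a tree whose nodes are prefixes $p=((x_1,\alpha_1),\ldots,(x_i,\alpha_i))$. Let $\mathcal L_p$ be the likelihood ratio for planting the random construction below $p$. Then
$$\mathcal L_p=\frac1q\sum_{\chi\in\mathbb Z_q}\prod_{\alpha\in\mathcal B}\mathcal L_{p,(\chi+\alpha,\alpha)}.$$
The children use disjoint parts of the table, so they are independent with mean one under $\mathbb P_0$. If their variances are at most $v_0$, the parent's variance is at most
$$\frac{(1+v_0)^\beta-1}{q}\le\frac{2\beta v_0}q\le v_0.$$
Thus every node has variance at most $v_0$.

Now condition on the needle of one phase, which fixes the colors along its word. The conditional likelihood ratio is the product of the ratio at that leaf and the ratios at $\ell(\beta-1)$ disjoint sibling subtrees. Its variance is at most $(1+v_0)^{\ell\beta}-1\le1/20$. The conditional law of the table is therefore within total variation $1/4$ of $\mathbb P_0$.

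**Step 4. Regret.** Under $\mathbb P_0$, an independent uniform column is withdrawn in a given phase with probability at most $1/4$. By Step 3, the actual needle is withdrawn with probability at most $1/2$.

Otherwise it remains available throughout the phase and is played fewer than $b\le K_0/2$ times, for large $n$. The average regret is consequently at least
$$\frac{\varepsilon K_0\beta^\ell}4\gtrsim\sqrt{\frac{\nu\beta^\ell K}{\ell\beta}}\ge\sqrt{\frac{\nu^{2-\zeta}K}{\ell q}}.$$
Since $\nu\ge n/q$ and $\ell\le\log_2n$, this is at least $c_\zeta n^{1-\zeta}\sqrt K$. □
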